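\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EF}{\mathrm{OPT}_{\mathrm{EF}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}
\title{\Large Envy-Free Makespan Approximation: Hardness of Optimal Order and the Exact Ratio for Capped Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen in two directions the lower bounds for envy-free scheduling, with payments, of indivisible jobs on $m$ unrelated machines. First, for additive costs and any fixed $\eta>0$, it is NP-hard to approximate the best \emph{envy-free} makespan within $(1-\eta)\ln m/\ln\ln m$. The previous hardness factor was $3/2$, and the new one is optimal up to a constant. Second, if machines may cap their additive costs, the worst ratio between the best envy-free makespan and the optimal makespan is exactly $H_m=1+\frac12+\dots+\frac1m$, for every $m$. One capped machine suffices for the lower bound. The ratio remains $\Theta(\log m)$ for the class of all monotone subadditive costs.
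\end{abstract}

\section{Introduction}

Suppose that a manager must distribute indivisible jobs among contractors with different skills. She wants the work finished early. She also wants to set the wages so that no contractor would rather have another's jobs and wage. Two obstacles may stand in her way. It may be that every fair schedule is slow, or it may be that a fast fair schedule exists and she cannot find it. This paper measures both obstacles.

The fairness requirement is \emph{envy-freeness} \cite{foley}, and the finishing time is the \emph{makespan}. Hartline et al.\ \cite{himsz} studied the two together for $m$ machines with additive costs. They showed that the worst-case factor lost to envy-freeness lies between $2-1/m$ and $(m+1)/2$. Cohen et al.\ \cite{cffko} improved these bounds to $\Omega(\log m/\log\log m)$ and $O(\log m)$. Fiat and Levavi \cite{fl} then stated a lower bound of $\Omega(\log m)$, but Feldman et al.\ \cite{fgnp} report an error in that proof. Indeed, in the notation of \cite{fl}, the savings $\log\tilde n/(2(\tilde n-j+1))$ of the $\tilde n/\log\tilde n+1$ jobs add up to only $1/2+o(1)$.

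All of these lower bounds compare against a schedule that need not be fair. Cohen et al.\ \cite[Section 6]{cffko} asked how well one can approximate the best schedule that \emph{is} envy-free. They noted a hardness factor of $3/2$, inherited from \cite{lst}, and left open the gap between this factor and $O(\log m)$. We know of no later improvement. Related work on goods concerns other objectives, such as the hardness of minimizing subsidies \cite{ci} and welfare under non-additive valuations \cite{nsv}.

Our first contribution closes this gap up to a constant. For additive costs and fixed $\eta>0$, unless $P=NP$, no polynomial-time envy-free mechanism achieves the ratio $(1-\eta)\ln m/\ln\ln m$, even on instances where envy-freeness costs nothing (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}). Hardness of the same order persists if we tolerate envy up to any fixed fraction $\tau<1$ of the optimal makespan. To certify that this order is optimal, we include an auxiliary algorithm with ratio $O(\log m/\log\log m)$. It also shows that the bound stated in \cite{fl} cannot hold for additive costs.

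Our second contribution is that a logarithmic lower bound does hold as soon as one machine has a ceiling on its cost. For such capped, or budget-additive, costs the worst-case ratio is exactly $H_m$ (Theorem~\ref{thm:cap}). This follows from a statement about additive costs. If utilities must be nonnegative, then in the worst case the largest \emph{payment} needed for envy-freeness is exactly $H_m$ times the optimal makespan (Theorem~\ref{thm:pay}). Finally, we bound the ratio by $3\log_3(2m+1)$ for all monotone subadditive costs (Theorem~\ref{thm:sub}).

Two ideas come from Cohen et al.\ \cite{cffko}. One is to play a harmonic chain of machines against machines with geometrically growing costs, as is also done in \cite{fl}. The other is to build an envy-free schedule from successive matchings of the bundles of a good schedule. The exchange argument between rounds in Section~\ref{sec:alg} is in the spirit of the iterated matchings of Brustle et al.\ \cite{bdnsv}.

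\section{Preliminaries}

There are $m$ machines and a finite set of indivisible jobs. Machine $i$ has a cost $c_i(S)\ge0$ for each set $S$ of jobs, with $c_i(\emptyset)=0$. We consider three classes of costs, each contained in the next.
\begin{itemize}
\item \emph{Additive:} $c_i(S)=\sum_{j\in S}c_{i,j}$ for a nonnegative cost matrix $(c_{i,j})$.
\item \emph{Capped:} $c_i(S)=\min\{K_i,\sum_{j\in S}c_{i,j}\}$, where $K_i\in[0,\infty]$.
\item \emph{Monotone subadditive:} $c_i(S)\le c_i(S\cup S')\le c_i(S)+c_i(S')$ for all $S,S'$.
\end{itemize}
An \emph{allocation}, or schedule, partitions the jobs into possibly empty bundles $A_1,\dots,A_m$. The \emph{load} of machine $i$ is $c_i(A_i)$, the \emph{makespan} is the largest load, and $\OPT$ is the least makespan of any allocation. We write $H_k=\sum_{r=1}^k1/r$, with $H_0=0$.

An \emph{outcome} is an allocation together with payments $p_1,\dots,p_m\in\mathbb R$, and a \emph{mechanism} maps instances to outcomes. The \emph{utility} of machine $i$ is $u_i=p_i-c_i(A_i)$. An outcome has \emph{envy at most $\tau$} if $u_i\ge p_k-c_i(A_k)-\tau$ for all $i,k$, or equivalently
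\begin{equation}\label{eq:envy}
u_i\ \ge\ u_k+c_k(A_k)-c_i(A_k)-\tau .
\end{equation}
It is \emph{envy-free} if this holds with $\tau=0$. Let $\EF$ be the least makespan of an envy-free outcome.

An allocation is \emph{locally efficient} if $\sum_ic_i(A_i)\le\sum_ic_i(A_{\pi(i)})$ for every permutation $\pi$. We use the following characterization. It involves only the numbers $c_i(A_k)$, so it holds for arbitrary cost functions.

\begin{theorem}[\cite{aragones,himsz}]\label{thm:le}
An allocation has payments that make it envy-free if and only if it is locally efficient.
\end{theorem}

The payments solve a system of difference constraints and can be found in polynomial time. We also use the algorithm of Lenstra, Shmoys and Tardos \cite{lst}, which for additive costs finds an allocation of makespan at most $2\,\OPT$ in polynomial time.

Each of our upper bounds starts from a reference allocation of some makespan $D$. If $D=0$, that allocation is envy-free with zero payments. Otherwise we scale so that $D=1$ and treat each of its bundles, empty or not, as a single job. We call the result the \emph{reduced instance}. It has jobs $1,\dots,m$, and job $j$ costs at most $1$ on machine $j$.

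\section{Main Result: Lower Bound Against the Best Envy-Free Schedule}\label{sec:hard}

We reduce from \textsc{Set Splitting}, which is NP-complete \cite[problem SP4]{gj}. The input is a finite set $V$ and a nonempty family $\mathcal F$ of subsets of $V$. The question is whether there is a \emph{splitting}, that is, a partition of $V$ into two parts that each meet every member of $\mathcal F$.

Let $n,L$ be positive integers and let $0<\delta<1$. Let $\ell\ge1$ be the least integer with $\delta(1+\delta)^\ell>L$, and put $M=n+L+2$. The instance is additive and consists of the following.
\begin{itemize}
\item There are $n$ \emph{main jobs} and $n$ \emph{chain machines}, both numbered $1,\dots,n$.
\item There are $\ell$ jobs called \emph{plugs}, and $\ell$ machines called \emph{rungs}, numbered $0,\dots,\ell-1$.
\item There are $\ell+1$ \emph{gadgets}. Each has its own \emph{element job} for every $v\in V$ and two machines called \emph{gates}. For every $S\in\mathcal F$, it also has $|V|+1$ machines called \emph{traps for $S$}.
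\item There is one \emph{private job}, which costs $1$ on a private machine.
\end{itemize}
The other costs are given by
$$
\begin{array}{l|ccc}
 &\text{main job }r&\text{plug}&\text{element }v\text{ of the same gadget}\\ \hline
\text{chain machine }x&\delta+(1-\delta)x/r&M&\\
\text{rung }t&\delta(1+\delta)^t&0&\\
\text{gate}&\delta(1+\delta)^\ell&0&0\\
\text{trap for }S&M&M&0\text{ if }v\notin S
\end{array}
$$
and every cost not specified is $M$.

This instance has $\OPT=1$. The private job costs at least $1$ everywhere. Makespan $1$ is attained by putting that job on its machine, main job $r$ on chain machine $r$, the plugs on rungs, and the elements on their gates.

\begin{lemma}\label{lem:yes}
If $\mathcal F$ has a splitting, then $\EF=1$.
\end{lemma}

\begin{proof}
In the allocation just described, give each rung one plug, and give the two gates of each gadget the two parts of the splitting. The total cost is $n+1$, and the traps are exactly the machines with empty bundles.

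Consider a permutation of the bundles with total cost less than $M$. Both parts of the splitting meet every $S\in\mathcal F$, so every nonempty bundle costs at least $M$ on every trap. Hence the traps receive all the empty bundles. Each chain machine therefore receives a nonempty bundle, which must be a single main job. If chain machine $x$ receives job $\pi(x)$, the AM--GM inequality shows that the chain machines have total cost
$$
n\delta+(1-\delta)\sum_{x=1}^n\frac{x}{\pi(x)}\ \ge\ n .
$$
The private job adds at least $1$. So the allocation is locally efficient, and Theorem~\ref{thm:le} applies.
\end{proof}

We will show that when there is no splitting, even a nearly envy-free outcome has a large makespan.

\begin{theorem}\label{thm:hard}
Fix $0\le\tau<1$ and $0<\gamma<(1-\sqrt\tau)^2$. Given an additive instance with $m$ machines and $\OPT=1$, it is NP-hard to distinguish between the following cases:
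\begin{enumerate}
\item Some envy-free outcome has makespan $1$.
\item Every outcome with envy at most $\tau$ has makespan greater than $\gamma\ln m/\ln\ln m$.
\end{enumerate}
\end{theorem}

The condition $\tau<1$ is necessary, since an optimal allocation with zero payments has envy at most $1$. The proof needs a lemma on how utility accumulates along the chain. Each use of \eqref{eq:envy} loses $\tau$, so we visit only a random subset of the chain machines.

\begin{lemma}\label{lem:chain}
Let $0\le\sigma<1$. Suppose that real numbers $u_0,\dots,u_n$ and $w_1,\dots,w_n$ satisfy $u_y\ge u_x+(x-y)w_x-\sigma^2$ whenever $0\le y<x\le n$. Then
$$
u_0-\min_{0\le x\le n}u_x\ \ge\ (1-\sigma)\Big(\sum_{x=1}^nw_x-\sigma H_n\Big).
$$
\end{lemma}

\begin{proof}
Put $e_x=\sigma x+1-\sigma$. Mark each $x\in\{0,\dots,n\}$ independently with probability $q_x=(1-\sigma)/e_x$, so that $0$ is always marked. For $x\ge1$, the expected distance from $x$ to the largest marked index below $x$ is $e_x$. This follows by induction, since $e_1=1$ and
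$$
1+(1-q_{x-1})e_{x-1}=1+\sigma(x-1)=e_x .
$$
That distance is independent of whether $x$ is marked.

Sum the hypothesis over the pairs of consecutive marked indices and take expectations. This gives
$$
u_0-\min_xu_x\ \ge\ \sum_{x=1}^nq_x(e_xw_x-\sigma^2).
$$
The lemma follows from $q_xe_x=1-\sigma$ and $\sigma^2q_x\le\sigma(1-\sigma)/x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Lemma~\ref{lem:yes}, a splitting puts us in the first case. Suppose that there is no splitting, and that some outcome has envy at most $\tau$ and makespan at most $L$. Then no job is placed at cost $M$, and no gate holds a main job.

There are more gadgets than plugs, so some gadget holds no plug. Its two gates hold disjoint sets of its elements and nothing else. If both sets met every member of $\mathcal F$, they would extend to a splitting. Hence the bundle of one of these gates, $G$, misses some $S\in\mathcal F$. The gadget's $|V|+1$ traps for $S$ can hold only its $|V|$ elements, so one of them, $Z$, is empty. The bundle of $G$ costs $0$ on both $G$ and $Z$. By \eqref{eq:envy}, every machine $i$ satisfies
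$$
u_i\ \ge\ u_Z-\tau\ \ge\ u_G-2\tau .
$$

Regard $G$ as rung $\ell$. For $t<\ell$, the bundle of rung $t$ consists of main jobs and plugs. Moving it to rung $t+1$ multiplies its cost by $1+\delta$, an increase of at most $\delta L$. Write $u_0$ for the utility of rung $0$ and $u_1,\dots,u_n$ for the utilities of the chain machines. Applying \eqref{eq:envy} along the rungs gives $u_G\ge u_0-\ell(\delta L+\tau)$. Therefore
\begin{equation}\label{eq:down}
u_0-\min_{0\le x\le n}u_x\ \le\ \ell(\delta L+1)+2 .
\end{equation}

The bundle $A_x$ of chain machine $x$ contains only main jobs. Put $w_x=(1-\delta)\sum_{r\in A_x}1/r$. Rung $0$ charges for main jobs what the chain formula gives at $x=0$. Thus \eqref{eq:envy} gives the hypothesis of Lemma~\ref{lem:chain} with $\sigma=\sqrt\tau$.

The main jobs that are not on the chain are on rungs, and their number is at most $\sum_{t\ge0}L/(\delta(1+\delta)^t)\le2L/\delta^2$. The sum of $1/r$ over these jobs is therefore at most $1+\ln(2L/\delta^2)$. It follows that
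$$
\sum_xw_x\ge(1-\delta)H_n-1-\ln(2L/\delta^2).
$$
Combining this with Lemma~\ref{lem:chain} and \eqref{eq:down}, we obtain
\begin{equation}\label{eq:key}
\big((1-\sigma)^2-\delta\big)H_n\ \le\ \ell(\delta L+1)+3+\ln(2L/\delta^2).
\end{equation}

It remains to choose the parameters. Fix a rational $\gamma'$ with $\gamma<\gamma'<(1-\sigma)^2$. As functions of $n$, take integers
$$
L=(\gamma'+o(1))\frac{\ln n}{\ln\ln n},\qquad \frac1\delta=(1+o(1))\ln\ln n .
$$
Then $\ell=(1+o(1))(\ln\ln n)^2$. The right side of \eqref{eq:key} is $(\gamma'+o(1))\ln n$, and the left side is $((1-\sigma)^2-o(1))\ln n$. So \eqref{eq:key} is false for all $n\ge n_0$, where $n_0$ does not depend on $V$ or $\mathcal F$. For such $n$, every outcome with envy at most $\tau$ has makespan greater than $L$.

Take $n=\max\{n_0,|\mathcal F|^2(|V|+1)^2\}$. The reduction runs in polynomial time, and
$$
m=n+\ell+1+(\ell+1)\big(2+|\mathcal F|(|V|+1)\big)=(1+o(1))n .
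$$
Hence $L>\gamma\ln m/\ln\ln m$ if $n_0$ is large enough, and we are in the second case.
\end{proof}

\begin{cor}\label{cor:hard}
Fix $0<\eta<1$. Unless $P=NP$, no polynomial-time envy-free mechanism for additive costs guarantees makespan at most $(1-\eta)\frac{\ln m}{\ln\ln m}\EF$ for all large $m$. This holds even if the guarantee is required only when $\EF=\OPT$.
\end{cor}

\begin{proof}
The makespan of its output would distinguish the two cases of Theorem~\ref{thm:hard} with $\tau=0$ and $\gamma=1-\eta$.
\end{proof}

\section{Tightness for Additive Costs}\label{sec:alg}

This section shows that the factor in Corollary~\ref{cor:hard} has the right order. We work in the reduced instance and proceed in rounds.

A round has a set $J$ of remaining jobs and a threshold $T>0$. Every machine gets fresh slots $t=1,\dots,m+1$, each of which can hold one job. Putting job $j$ in slot $t$ of machine $i$ incurs a charge of $2^tc_{i,j}$, and postponing a job incurs a charge of $T$. The round places or postpones every job of $J$ so as to minimize the total charge. This is a minimum-cost bipartite matching problem.

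\begin{lemma}\label{lem:round}
A round postpones at most $2^{2-T}|J|$ jobs.
\end{lemma}

\begin{proof}
By linear programming duality, there are numbers $y_j\le T$ and $z_{i,t}\ge0$ with $y_j\le2^tc_{i,j}+z_{i,t}$ for all $i,j,t$. Equality holds when $j$ occupies that slot, $z_{i,t}=0$ for an empty slot, and $y_j=T$ for a postponed job.

Fix $i\in J$, consider machine $i$, and write $z_t=z_{i,t}$. Some slot is empty, so there is a least $k$ with $z_k=0$. Each slot $t<k$ holds a job $j$, and
$$
y_j\le2^{t+1}c_{i,j}+z_{t+1}=2(y_j-z_t)+z_{t+1}.
$$
Hence $y_j\ge2z_t-z_{t+1}$. Since $a^2/b\ge4(a-b)$ for $b>0$, we get $2^{y_j}\ge4(2^{z_t}-2^{z_{t+1}})$. Sum this over $t<k$ and use $y_i\le2c_{i,i}+z_1\le2+z_1$:
$$
\sum_{j\text{ placed on }i}2^{y_j}\ \ge\ 4\cdot2^{z_1}-4\ \ge\ 2^{y_i}-4 .
$$
Summing over $i\in J$ shows that the postponed jobs contribute at most $4|J|$ to $\sum_{j\in J}2^{y_j}$. Each of them contributes $2^T$.
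\end{proof}

\begin{prop}\label{prop:alg}
For additive costs, an envy-free outcome with makespan at most $(\frac{2}{\ln2}+o(1))\frac{\ln m}{\ln\ln m}\OPT$ can be found in polynomial time.
\end{prop}

\begin{proof}
Form the reduced instance from the allocation of \cite{lst}. Let $L$ be the least positive integer with $L(H_L-2)>\log_2m$, so that $L=(1+o(1))\log_2m/\ln\ln m$. Run $L$ rounds, using threshold $L/s$ in round $s$. By Lemma~\ref{lem:round}, at most $m2^{2L-LH_L}<1$ jobs remain, so every job is placed.

For a fixed round and a fixed $t$, permuting the contents of the $t$th slots among the machines cannot lower their total cost. Adding these inequalities shows that the final allocation is locally efficient.

Now fix $i$ and $t$, and let $s$ be the last round, if any, in which slot $t$ of machine $i$ is filled, say by job $j$. Then $c_{i,j}\le2^{-t}L/s$, or else postponing $j$ would be cheaper. Job $j$ was postponed in every earlier round. An earlier occupant of the slot therefore costs at most $c_{i,j}$, or else exchanging it with $j$ would have been cheaper. The occupants of this slot thus cost at most $2^{-t}L$ in total. Summing over $t$ bounds every load by $L$, which is at most $2L\cdot\OPT$ in the original scale.
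\end{proof}

Since $\OPT\le\EF$, the best polynomial-time approximation ratio for $\EF$ under additive costs is $\Theta(\log m/\log\log m)$, unless $P=NP$.

\section{The Exact Logarithmic Bound for Capped Costs}

Consider $m$ jobs and $m$ machines, where job $r$ costs $x/r$ on machine $x$. We call this the \emph{harmonic instance}. It has $\OPT=1$, since job $1$ costs at least $1$ everywhere and job $r$ can run on machine $r$.

Given an envy-free outcome, put $w_x=\sum_{r\in A_x}1/r$. By \eqref{eq:envy}, $u_{x-1}\ge u_x+w_x$ for $x\ge2$. Since $p_1=u_1+w_1$ and $\sum_xw_x=H_m$, we obtain
\begin{equation}\label{eq:harm}
p_1\ \ge\ u_m+H_m .
\end{equation}
No additive instance forces a larger payment.

\begin{theorem}\label{thm:pay}
Let the costs be additive. From any allocation of makespan $D$, one can compute in polynomial time an envy-free outcome with $c_i(A_i)\le p_i\le H_mD$ for all $i$. For every $m$, the factor $H_m$ is the best possible.
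\end{theorem}

The proof again uses rounds of matchings, but now the size of each matching is chosen according to the costs.

\begin{lemma}\label{lem:match}
Let $J$ be a set of $n\ge1$ jobs of a reduced additive instance. For some $1\le k\le n$, there is an envy-free outcome for some $k$ of these jobs in which every utility is nonnegative and every payment is at most $H_n-H_{n-k}$.
\end{lemma}

\begin{proof}
Let $C(k)$ be the least total cost of assigning some $k$ jobs of $J$ to distinct machines. Then $C$ is nondecreasing and $C(0)=0$. Also $C(n)\le n$, because job $j$ can go to machine $j$. Hence
$$
\sum_{k=1}^n\big(C(k)-C(k-1)\big)\ \le\ n\ =\ \sum_{k=1}^n(H_n-H_{n-k}),
$$
where the equality holds because the term $1/r$ occurs $r$ times on the right. Choose $k$ such that $T=C(k)-C(k-1)$ is at most $H_n-H_{n-k}$, and take an assignment attaining $C(k)$.

Add an auxiliary machine on which every nonempty bundle costs $T$, and leave it empty. A permutation of the bundles that keeps it empty costs at least $C(k)$. A permutation that gives it a job costs at least $T+C(k-1)=C(k)$. So Theorem~\ref{thm:le} gives envy-free payments for all $m+1$ machines.

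Shift these payments so that the auxiliary machine is paid $0$. No machine envies it, so every utility is nonnegative. It envies no machine, so every payment is at most $T$. Now delete it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pay}]
In the reduced instance, apply Lemma~\ref{lem:match} to the unassigned jobs until none is left. Each application takes polynomial time. Give each machine the union of its bundles and the sum of its payments.

Since costs are additive, the envy inequalities of the rounds add up, and so do the utilities. If $m=n_0>n_1>\dots>n_s=0$ are the successive numbers of unassigned jobs, then each payment is at most $\sum_{t=1}^s(H_{n_{t-1}}-H_{n_t})=H_m$. Tightness follows from \eqref{eq:harm} and $u_m\ge0$.
\end{proof}

A cap turns this statement about payments into a statement about makespan.

\begin{theorem}\label{thm:cap}
For every $m$, the supremum of $\EF/\OPT$ over instances with $m$ machines, capped costs and $\OPT>0$ is exactly $H_m$. The lower bound needs only one finite cap. For capped costs, an envy-free outcome with makespan at most $2H_m\OPT$ can be found in polynomial time.
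\end{theorem}

\begin{proof}
The case $m=1$ is trivial. For $m\ge2$, take the harmonic instance and give machine $m$ a cap $K$ with $1\le K<H_m$. We still have $\OPT=1$. Suppose that an envy-free outcome has makespan less than $K$. The derivation of \eqref{eq:harm} uses the cost of machine $m$ only for its own bundle. That cost is below the cap, so \eqref{eq:harm} still holds. But machine $m$ does not envy machine $1$, so
$$
u_m\ \ge\ p_1-K\ \ge\ u_m+H_m-K\ >\ u_m ,
$$
a contradiction. Thus $\EF\ge K$, and $K$ can be arbitrarily close to $H_m$.

For the upper bound, take any capped instance. Let $K=\min_iK_i$, and let $D^*$ be the optimal makespan when the caps are removed. An allocation with makespan below $K$ reaches no cap, so $\OPT\ge\min\{K,D^*\}$. Given an allocation with uncapped makespan $D$, we construct an envy-free outcome with makespan at most $\min\{K,H_mD\}$.

If $K\le H_mD$, give all the jobs to a machine that is cheapest for the whole set. This allocation is locally efficient and has makespan at most $K$.

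If $K>H_mD$, apply Theorem~\ref{thm:pay} to the uncapped costs. All loads and payments are at most $H_mD<K$, so restoring the caps changes no utility. If a cap lowers $c_i(A_k)$, then $p_k-c_i(A_k)=p_k-K_i<0\le u_i$. Hence the outcome remains envy-free.

Taking $D=D^*$ gives the ratio $H_m$. Taking the allocation of \cite{lst}, for which $D\le2D^*$, gives the ratio $2H_m$ in polynomial time.
\end{proof}

The logarithmic bound also holds against the best envy-free schedule.

\begin{cor}
For capped costs and any fixed $0<\eta<1$, it is NP-hard to approximate $\EF$ within a factor of $(1-\eta)\ln m$.
\end{cor}

\begin{proof}
Modify the instance of Section~\ref{sec:hard} as follows. Use no rungs, no plugs and one gadget, and set $M=n+2$. Main job $r$ costs $x/r$ on chain machine $x$ and $M$ on a gate. Both gates have cap $K=H_{n-1}$, where $n\ge2$. If there is a splitting, the proof of Lemma~\ref{lem:yes} with $\delta=0$ gives $\EF=1$.

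Suppose that there is no splitting and that an envy-free outcome has makespan less than $K$. Then no job is on a machine where its matrix entry is $M$. As in the proof of Theorem~\ref{thm:hard}, some gate $G$ satisfies $u_i\ge u_G$ for all $i$. All main jobs are on the chain, so \eqref{eq:harm} gives $p_1\ge u_n+H_n$. Hence $u_n\ge u_G\ge p_1-K>u_n$, a contradiction. So $\EF\ge H_{n-1}$.

Taking $n$ large and at least $|\mathcal F|^2(|V|+1)^2$ makes $H_{n-1}>(1-\eta)\ln m$.
\end{proof}

\section{Tightness for Subadditive Costs}

Without additivity, a union of locally efficient allocations need not be locally efficient, so we cannot work in rounds. We instead minimize the total cost over a family of allocations that is closed under permuting the bundles.

\begin{theorem}\label{thm:sub}
For monotone subadditive costs, $\EF\le3\log_3(2m+1)\cdot\OPT$.
\end{theorem}

Form the reduced instance from an optimal allocation. Call an allocation of some of its jobs \emph{sparse} if every machine holds at most three jobs.

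\begin{lemma}\label{lem:insert}
Given a sparse allocation and an unassigned job $j$, there is a sparse allocation of the same jobs together with $j$ whose total cost is larger by at most $\log_3(2m+1)$.
\end{lemma}

\begin{proof}
Define the children of job $k$ to be the jobs now on machine $k$. Every job has at most one parent and $j$ has none, so $j$ and its descendants form a tree with at most $m$ nodes. Let $d$ be the least depth of a node with fewer than three children. Levels $0,\dots,d$ are full, so $(3^{d+1}-1)/2\le m$.

Let $j=k_0,k_1,\dots,k_d$ be the path to that node. Move each job $k_t$ to machine $k_t$. For $t<d$, machine $k_t$ loses job $k_{t+1}$ and gains job $k_t$. Machine $k_d$ had room for another job. So the new allocation is sparse.

By monotonicity and subadditivity, each of these $d+1$ machines has its load increased by at most $1$, and no other load changes. Finally, $d+1\le\log_3(2m+1)$.
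\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Choose a sparse allocation $A$ of all the jobs with the least total cost. Permuting its bundles keeps it sparse, so it is locally efficient.

Fix a machine $i$ and remove its jobs, which saves $c_i(A_i)$. Reinsert these at most three jobs one at a time by Lemma~\ref{lem:insert}. This adds at most $3\log_3(2m+1)$ to the total cost. By the choice of $A$, we have $c_i(A_i)\le3\log_3(2m+1)$.
\end{proof}

\begin{cor}
For any class of monotone subadditive costs that contains the capped costs, the worst-case ratio $\EF/\OPT$ on $m$ machines lies between $H_m$ and $3\log_3(2m+1)$. In particular, it is $\Theta(\log m)$ for monotone submodular costs and for monotone subadditive costs.
\end{cor}

\begin{proof}
Capped costs are monotone submodular, and monotone submodular costs are subadditive. Apply Theorems~\ref{thm:cap} and~\ref{thm:sub}.
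\end{proof}

\begin{thebibliography}{99}
\bibitem{aragones} E. Aragones. A derivation of the money Rawlsian solution. \emph{Social Choice and Welfare} 12, 1995.
\bibitem{bdnsv} J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki and A. Vetta. One dollar each eliminates envy. \emph{ACM EC}, 2020.
\bibitem{ci} I. Caragiannis and S. Ioannidis. Computing envy-freeable allocations with limited subsidies. arXiv:2002.02789.
\bibitem{cffko} E. Cohen, M. Feldman, A. Fiat, H. Kaplan and S. Olonetsky. Envy-free makespan approximation. \emph{SIAM Journal on Computing} 41, 2012. Section numbers refer to arXiv:0909.1072.
\bibitem{fgnp} M. Feldman, J. Garg, V. V. Narayan and T. Ponitka. Proportionally fair makespan approximation. \emph{AAAI}, 2025. arXiv:2412.08572.
\bibitem{fl} A. Fiat and A. Levavi. Tight lower bounds on envy-free makespan approximation. arXiv:1205.1786.
\bibitem{foley} D. Foley. Resource allocation and the public sector. \emph{Yale Economic Essays} 7, 1967.
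\bibitem{gj} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{himsz} J. Hartline, S. Ieong, A. Mu'alem, M. Schapira and A. Zohar. Multi-dimensional envy-free scheduling mechanisms. Technical Report 1144, The Hebrew University, 2008.
\bibitem{lst} J. K. Lenstra, D. B. Shmoys and \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming} 46, 1990.
\bibitem{nsv} V. V. Narayan, M. Suzuki and A. Vetta. Two birds with one stone: fairness and welfare via transfers. arXiv:2106.00841.
\end{thebibliography}

\end{document}
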